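# A Tube Formula for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how likely a randomly perturbed sequence is to lie within distance $\varepsilon$ of the decision boundary of a recurrent network. The result covers every tanh network whose weights avoid an explicit algebraic set, in any input and hidden dimension and at any level of Gaussian noise. It gives the exact exponent of $\varepsilon$, in the worst case over the clean data and uniformly in the length of the sequence. The exponent depends only on the moments of order at most one of the recurrent Jacobian. In particular, the probability obeys a power bound at all lengths if and only if a Lyapunov exponent is negative. Every exponent in $(0,1]$ occurs. When the exponent is below one, the network is robust even though the area of its decision boundary grows exponentially with the length.

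## 1 Introduction

A recurrent network reads its input one step at a time, and nothing limits the number of steps. An attacker may alter every step, and a small early alteration may be amplified by everything that follows. Does random noise keep an input away from the decision boundary, and does this protection survive as the sequence grows?

The report [1] set out to quantify the robustness of sequential models. It proposed to study the probability that a randomly perturbed point falls in the $\varepsilon$-tube around the decision boundary. It bounded this probability by Weyl's formula, in terms of the area and curvature of the boundary, but left those quantities undetermined.

Explicit tube bounds are known for algebraic sets [2, 3]. Lezeau and Lotz [4] recently extended them to networks with Pfaffian activations. Their general estimate grows at least exponentially in the number of neurons, and hence in the length of an unrolled recurrent network. Guarantees independent of the length are known for contractive networks [5, 6]. Stability and chaos have also been related to robustness in [7, 8, 9]. We know of no earlier result that determines the tube probability, or decides when it stays small at all lengths.

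We settle both questions for the standard tanh network. Let $P_T(\varepsilon)$ be the tube probability at length $T$ under Gaussian noise, maximised over the clean data. Let $\Lambda(s)$ be the growth rate of the $s$-th moment of the recurrent Jacobian. Theorem 3.7 states that, for initial states in the recurrent set of the network,

$$P_T(\varepsilon)=\varepsilon^{o(1)}\min_{0\le s\le 1}\ \varepsilon^{s}\max\{1,e^{T\Lambda(s)}\}\qquad\text{uniformly in }T .$$

Write $\lambda=\Lambda'(0+)$ for the Lyapunov exponent. Apart from borderline cases, there are three regimes.

| Regime | Area of the boundary | Long sequences |
|---|---|---|
| $\Lambda(1)<0$ | bounded in $T$ | $P_T(\varepsilon)\le C\varepsilon$ |
| $\lambda<0<\Lambda(1)$ | exponential in $T$ | $P_T(\varepsilon)=\varepsilon^{\beta+o(1)}$, where $\Lambda(\beta)=0$ and $0<\beta<1$ |
| $\lambda>0$ | exponential in $T$ | for $0<a<\lambda$, attacks of size $e^{-aT}$ succeed with probability bounded below |

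The upper bound holds against an attacker who sees the noise and alters every step. The matching lower bound in the formula uses one fixed alteration at one time chosen in advance.

Several ideas are borrowed. A zero of $\Lambda$ governs the tails of random linear recursions [10, 11] and the separation of two trajectories of a stochastic flow [12]; see [13] for discrete time. Fractional powers of $\varepsilon$ near basin boundaries are the uncertainty exponents of [14]. Our main obstacle is that the noise may enter through a single coordinate while the hidden state has many. We overcome it with the Lie-algebraic method of [15]. Controllability of the *state* of a recurrent network was studied in [16, 17]. Here we must steer the state and a tangent vector together.

## 2 Theory

### 2.1 Preliminaries

**Definition 2.1** (Recurrent classifier). Let $Q=[-1,1]^N$. Given $h_0\in Q$ and inputs $x_1,\dots,x_T\in\mathbb R^d$, put

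$$h_t=\Phi_{x_t}(h_{t-1}),\qquad \Phi_x(h)=\tanh(Wh+Ux+b).$$

The label of a state $h$ is the first index maximising $Vh+b'$, where $V$ has distinct rows. The label of the sequence is that of $h_T$.

Labels are locally constant off the finitely many hyperplanes on which two scores agree. We call a finite sequence of inputs a *word*. The recurrent Jacobian is

$$A_n=\partial h_n/\partial h_0=D_nW\cdots D_1W,\qquad D_t=\operatorname{diag}(1-h_{t,i}^2).$$

**Definition 2.2** (Generic weights). The weights are *generic* if $W$ is invertible and has no zero entry, the rows of $U$ are nonzero and distinct up to sign, and the rows of $W^{-1}U$ are nonzero.

We assume this throughout. For fixed $n$, each derivative of $h_n$ with respect to $(h_0,x_1,\dots,x_n)$ is bounded. Also, for $h,h'\in Q$,

$$e^{-C(1+|x|)}|h-h'|\le|\Phi_x(h)-\Phi_x(h')|\le\|W\|\,|h-h'| .\tag{2.1}$$

The singular values of $D_tW$ obey the same bounds.

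Fix a unit vector $e\in\mathbb R^d$ such that $u=Ue$ and $\omega=W^{-1}u$ have no zero entry and the $|u_i|$ are distinct. Let $h^\infty=\operatorname{sign}(u)$. Let $i_0$ minimise $|u_i|$, and let $v^\infty$ be the corresponding basis vector.

A large input *saturates* the network. As $R\to\infty$, we have $\Phi_{Re+y}(h)\to h^\infty$ and $D_{ii}\asymp e^{-2R|u_i|}$, uniformly for $h\in Q$ and bounded $y$. If $(Wv)_{i_0}\ne0$, the direction of $DWv$ tends to $\pm v^\infty$.

**Definition 2.3** (Recurrent set). Let $R_j$ be the set of states reachable from $h^\infty$ in exactly $j$ steps. The *recurrent set* $K$ is the closure of $\bigcup_jR_j$.

By saturation, the closures of the $R_j$ increase, and $K$ is the smallest nonempty closed set preserved by every $\Phi_x$. If $U$ has rank $N$, then $K=Q$. To exclude trivial classifiers, we assume that at least two classes are each the unique maximiser somewhere on $K$.

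### 2.2 Robustness of classifiers

Fix $\sigma>0$ and a nonempty compact set $\mathcal P\subset\mathbb R^d$ of clean inputs, such as a range of pixel values. The network receives $X_t=p_t+\sigma Z_t$, where $p_t\in\mathcal P$ and the $Z_t$ are independent standard Gaussian vectors.

An attack $\eta=(\eta_1,\dots,\eta_T)$ is measured in any norm lying between $\max_t|\eta_t|$ and $\sum_t|\eta_t|$. This includes the Euclidean norm.

**Definition 2.4** (Tube probability). Let $\delta_T(x)$ be the infimum of the norms of attacks that change the label of $x$. Put

$$P_T(\varepsilon)=\sup_{p\in\mathcal P^T}\mathbb P\{\delta_T(X)<\varepsilon\}.$$

Positive constants $c,C$ may depend on the network, $\mathcal P$ and $\sigma$, and may change from line to line. Any other dependence is indicated.

For each $r>0$ there are $j$ and $c_r>0$ such that

$$\mathbb P\{|h_j-h|<r\}\ge c_r\quad\text{for all }h\in K,\ h_0\in Q\text{ and clean words}.\tag{2.2}$$

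Indeed, for large $j$ the set $R_{j-1}$ contains a finite $r/2$-net of $K$. Saturate once, and then approximately follow a word leading to a point of the net.

### 2.3 Moments of the Jacobian

For $s\ge0$ define

$$S_n(s)=\sup_{h_0\in K,\ p}\mathbb E\|A_n\|^s,\qquad \ell_n=\sup_{h_0\in K,\ p}\mathbb E\log\|A_n\|.$$

Both $\log S_n(s)$ and $\ell_n$ are subadditive in $n$. Hence the limits

$$\Lambda(s)=\lim_n\tfrac1n\log S_n(s),\qquad\lambda=\lim_n\tfrac1n\ell_n$$

exist and equal the corresponding infima. They are finite by (2.1), and $\Lambda$ is convex with $\Lambda(0)=0$.

Jensen's inequality gives $\Lambda(s)\ge s\lambda$. By (2.1), $S_n(s)\le1+s\ell_n+C_ns^2$ for $s\le1$. Thus $\Lambda'(0+)=\lambda$.

**Definition 2.5** (Tube exponents). With $\Lambda_+=\max(\Lambda,0)$, put

$$\beta(\tau)=\max_{0\le s\le1}\big(s-\tau\Lambda_+(s)\big),\qquad\beta=\max\{s\in[0,1]:\Lambda(s)\le0\}.$$

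A maximiser in the first formula has $\Lambda_+(s)\le1/\tau$. It follows that $\beta(\tau)$ decreases to $\beta$ as $\tau\to\infty$.

### 2.4 Submersions and tame sets

Let $F_\theta$ be a smooth family of smooth maps, and let $X$ be a nondegenerate Gaussian vector whose mean depends continuously on $\theta$. We use two standard consequences of the implicit function theorem.

**(F1)** If $F_{\theta_0}$ is a submersion almost everywhere, the law of $F_\theta(X)$ is continuous at $\theta_0$ in total variation.

**(F2)** Suppose $F_{\theta_0}$ is a submersion at $x_0$. For $\theta$ near $\theta_0$, the law of $F_\theta(X)$ restricted to $\{|X-x_0|\le1\}$ dominates a fixed positive multiple of volume on a fixed neighbourhood of $F_{\theta_0}(x_0)$.

We also use the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$, generated by restricted analytic functions and real powers.

**(F3)** A definable function $f$ with $f(t)\to0$ as $t\downarrow0$ satisfies $f(t)=O(t^\theta)$ for some $\theta>0$ [18].

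**(F4)** In a definable family of subsets of $[0,1]^n$ of dimension less than $n$, the $r$-neighbourhoods have volume at most $Cr$ for $r\le1$, uniformly over the family [19, Corollary 5.7].

## 3 Results

### 3.1 Steering a state and a tangent vector

Put $k_0=6N+3$.

**Lemma 3.1.** *For every $h_0\in Q$ and $v\ne0$, the map $(x_1,\dots,x_{k_0})\mapsto(h_{k_0},A_{k_0}v)\in\mathbb R^{2N}$ is a submersion outside a proper analytic set.*

*Proof.* Consider the vector fields

$$Y_0=\sum_i\omega_i\partial_i,\qquad Y_1=\sum_iu_i(1-h_i^2)\partial_i .$$

Their flows satisfy

$$\Phi_{x+te}=\Phi_x\circ\exp(tY_0)=\exp(tY_1)\circ\Phi_x .\tag{3.1}$$

Let $E_i^\pm=(1\pm h_i)^2\partial_i$. Direct computation gives

$$[Y_1,E_i^\pm]=\pm2u_iE_i^\pm,\qquad4\partial_i=E_i^++E_i^-+2(1-h_i^2)\partial_i .$$

The last field commutes with $Y_1$, and the numbers $\pm2u_i$ are distinct and nonzero. Applying suitable polynomials in $\operatorname{ad}Y_1$ to $Y_0$ therefore isolates each $E_i^\pm$. So these fields belong to the Lie algebra generated by $Y_0$ and $Y_1$.

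Write hats for lifts to the tangent bundle. Lifting preserves brackets and (3.1). We have

$$\hat E_i^\pm=(1\pm h_i)^2\partial_{h_i}\pm2(1\pm h_i)v_i\partial_{v_i}.$$

These two fields have determinant $-4v_i(1-h_i^2)$. Inside the cube they span the $(h_i,v_i)$-plane whenever $v_i\ne0$.

Let $r_j$ be the maximal rank of the analytic map $F_j(x_1,\dots,x_j)=(h_j,A_jv)$. Each $\hat\Phi_x$ is a diffeomorphism onto its image, so $r_j$ is nondecreasing. Among $r_0,\dots,r_{k_0}\in\{0,\dots,2N\}$ there are therefore four equal consecutive terms $r_{j-1},\dots,r_{j+2}$.

Choose a word all of whose prefixes have maximal rank. The local images $M_{j-1},\dots,M_{j+2}$ are manifolds of the same dimension, and $\hat\Phi_{x_l}$ maps $M_{l-1}$ locally onto $M_l$. Let $l\in\{j,j+1\}$. Varying $x_l$ in (3.1) shows that $\hat Y_1$ is tangent to $M_l$. Varying $x_{l+1}$ shows the same for $\hat Y_0$. Hence all the $\hat E_i^\pm$ are tangent to $M_j$ and $M_{j+1}$.

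At the chosen point of $M_j$, some coordinate $v_i$ is nonzero. So $M_j$ contains a segment in the direction $\partial_{v_i}$. Since $W$ has no zero entry, the image of this segment in $M_{j+1}$ contains a point at which every $v$-coordinate is nonzero. There the fields $\hat E^\pm_1,\dots,\hat E^\pm_N$ span $\mathbb R^{2N}$. Thus $r_{k_0}=2N$. ∎

The next lemma lets us restart the network from a fixed distribution while keeping a perturbation alive.

**Lemma 3.2.** *There are an integer $k$, a ball $B\subset K$ and a nonempty open subset $B'$ of the unit sphere, with uniform probability measures $\nu$ and $\nu'$, such that the following hold for all $h_0\in Q$, unit vectors $v$ and clean words.*

*(a) For one choice of sign, the law of $(h_k,\pm A_kv/|A_kv|)$ restricted to $\{|A_kv|\ge c\}$ dominates $c\,\nu\otimes\nu'$.*

*(b) Let a second copy start from $h_0+\rho v\in Q$, where $0<\rho\le c$, and receive the same inputs. After $k$ steps the two labels differ with probability at least $c\rho$.*

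*Proof.* First start from $(h^\infty,v^\infty)$. Take $j\ge2k_0$ so large that two different classes are unique maximisers somewhere on $R_j$.

The map $F_j$ is a submersion whenever either of its first two blocks of $k_0$ steps is. By Lemma 3.1, the first block fails on a proper analytic set. For each choice of the first block, so does the second. Hence both fail only on an analytic set of codimension at least two, whose complement is open, dense and connected.

The image of this complement under $h_j$ is an open connected set $O$, dense in $R_j$. Removing the intersections of distinct score hyperplanes leaves $O$ connected. So some $h_*\in O$ lies on exactly one score hyperplane $H$, with different labels on its two sides.

Since $F_j$ is open at the corresponding word, we may also arrange that $A_jv^\infty$ is transverse to $H$. By (F2), the bound in (a) holds after $j$ steps for all starting points in a neighbourhood $\mathcal N$ of $(h^\infty,v^\infty)$, using bounded inputs only. We take $B\subset O$ small and centred at $h_*$. We take $B'$ so small that $\langle\mathbf n,v'\rangle\ge c$ on $B'$, for a unit normal $\mathbf n$ of $H$.

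Now let $(h_0,v)$ be arbitrary. Lemma 3.1 gives a word with $(WA_{k_0}v)_{i_0}\ne0$. One saturating input then brings the state and direction into $\mathcal N$, up to sign. This persists for nearby words and starting points. Compactness of $Q\times\mathbb S^{N-1}$ and (2.1) give (a), with $k=k_0+1+j$.

For (b), the second copy ends at $h_k+\rho A_kv+O(\rho^2)$. When $|A_kv|\ge c$ and the signed direction lies in $B'$, this displacement has a component of size at least $c\rho$ along $\mathbf n$, of fixed sign. By (a), with probability at least $c\rho$ this happens while $h_k$ lies in a sufficiently thin slab on the appropriate side of $H$. ∎

**Lemma 3.3.** *There is an integer $k_1$ such that, for each score hyperplane $H$, all $h_0\in Q$ and all clean words,*

$$\mathbb P\{\operatorname{dist}(h_{k_1},H)\le t\}\le Ct\qquad(t>0).$$

*Proof.* Let $J$ be the derivative of $h_{k_0}$ with respect to the $n=k_0d$ input coordinates, and put $\Gamma=\det JJ^\top$. Replace each input coordinate $x$ by $z=e^x/(1+e^x)$. The resulting random vector has uniformly bounded density on $(0,1)^n$.

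The function $\Gamma(h_0,z)$ is definable in $\mathbb R^{\mathbb R}_{\rm an}$. Indeed, $e^{2(Ux)_i}$ is a product of real powers of the quantities $z/(1-z)$, and $Wh+b$ stays bounded.

Let $f(t)$ be the supremum over $h_0$ of the inradius of $\{z:\Gamma(h_0,z)\le t\}$. Then $f(t)\to0$ as $t\downarrow 0$. Otherwise compactness would give an $h_0$ for which $\Gamma$ vanishes on a ball, contrary to Lemma 3.1. Each of these sets lies within $f(t)$ of its boundary, so (F3) and (F4) bound its volume by a positive power of $t$.

Write $\varsigma(J)$ for the $N$-th singular value. Since $J$ is bounded, there is $\theta>0$ with

$$\mathbb P\{\varsigma(J)\le t\}\le Ct^\theta .$$

Take $k_1=lk_0$ with $l\theta>8$, and let $J_1,\dots,J_l$ be the derivatives for the successive blocks. Let $g$ be the signed distance of $h_{k_1}$ to $H$, as a function of the inputs. By (2.1),

$$|\nabla g|\ge\exp\Big(-C\sum_{i\le k_1}(1+|X_i|)\Big)\max_{j\le l}\varsigma(J_j).$$

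Successive conditioning gives $\mathbb P\{\max_j\varsigma(J_j)\le t\}\le Ct^{l\theta}$. By Cauchy–Schwarz, $\mathbb E|\nabla g|^{-4}\le C$.

Let $\chi$ be the identity clipped to $[-t,t]$. The Hessian of $g$ is bounded, so Gaussian integration by parts gives, for $\zeta>0$,

$$\mathbb E\Big\langle\nabla\chi(g),\frac{\nabla g}{|\nabla g|^2+\zeta}\Big\rangle\le Ct\,\mathbb E\big(|\nabla g|^{-2}+|Z|\,|\nabla g|^{-1}\big)\le Ct .$$

As $\zeta\downarrow0$, the left side tends to $\mathbb P\{|g|\le t\}$. ∎

### 3.2 Growth of the Jacobian

Write $\mathbb P^q_\nu$ and $\mathbb E^q_\nu$ for the network with $h_0\sim\nu$ and clean word $q$. For every matrix $M$, we have $\nu'\{v:|Mv|\ge c\|M\|\}\ge1/2$.

Start from any $h_0\in Q$ and unit vector $v$. Run $k$ steps with arbitrary clean inputs, and then $m$ steps with clean word $q$. Let $M$ be the Jacobian of the last $m$ steps. Lemma 3.2(a) gives, for every Borel set $I$,

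$$\mathbb P\big\{\|M\|\in I,\ \ c\|M\|\le|A_{k+m}v|\le C\|M\|\big\}\ge c\,\mathbb P^q_\nu\{\|A_m\|\in I\}.\tag{3.2}$$

The constants do not depend on $m$.

**Lemma 3.4.** *Uniformly in $m$ and $s\in[0,1]$,*

$$c\,e^{m\Lambda(s)}\le\sup_q\mathbb E^q_\nu\|A_m\|^s\le S_m(s)\le Ce^{m\Lambda(s)}.$$

*Proof.* Write $S_m=S_m(s)$. By (2.1), $S_{m+k_0}\ge cS_m$. Choose a state $h\in K$ and a clean word attaining at least half of $S_{m+k_0}$.

Let $z(h')$ be the minimum of $S_m$ and the value of $\mathbb E\|A_m\|^s$ from $h'$ along the last $m$ letters of this word. Starting from $h$ and using the first $k_0$ letters, we have $\mathbb Ez(h_{k_0})\ge cS_m$. By Lemma 3.1, (F1) and compactness, the same holds from every state within distance $r$ of $h$, with a smaller $c$. Here $r>0$ is independent of $m$ and $s$.

Prefix the $j$ steps supplied by (2.2), and call the whole clean word $q$. Then $\mathbb E^q_\nu z(h_{j+k_0})\ge cS_m$. Since $z\le S_m$, we may discard the small event on which the least singular value of $A_{j+k_0}$ is below a sufficiently small constant. This gives $\mathbb E^q_\nu\|A_{j+k_0+m}\|^s\ge cS_m$. Dropping the last $j+k_0$ steps,

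$$\sup_q\mathbb E^q_\nu\|A_m\|^s\ge cS_m\ge ce^{m\Lambda(s)}.$$

The middle inequality holds because $B\subset K$. Finally, repeated use of (3.2) gives $S_{l(k+m)}\ge(cS_m)^l$. Letting $l\to\infty$ proves the last inequality. ∎

**Lemma 3.5.** *We have $\beta>0$ if and only if $\lambda<0$. In that case $\Lambda<0$ on $(0,\beta)$.*

*Proof.* Since $\Lambda$ is convex and $\Lambda'(0+)=\lambda$, it remains only to exclude $\lambda=0=\Lambda(s)$ with $s\in(0,1]$.

Suppose this holds. Lemma 3.4 gives $S_n(s)\le C$ for all $n$. Also $\ell_n\ge0$, so we can choose $h_0\in K$ and a clean word for which $Y=\log\|A_n\|$ has mean at least $-1$. As $\mathbb Ee^{sY}\le C$, it follows that $\mathbb E|Y|\le C$, independently of $n$.

Fix a large $M$. By saturation there is a set of noise values, of probability $\pi_M>0$, on which $\|D_tW\|\le e^{-M}$ for every state and clean input. Take $n=\lceil1/\pi_M\rceil$. The event $E$ that some $Z_t$ with $t\le n$ lies in this set has probability at least $1/2$. Moreover,

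$$\mathbb E[e^{sY};E]\le\sum_{t\le n}S_{t-1}(s)\,\pi_Me^{-sM}S_{n-t}(s)\le Ce^{-sM}.$$

Thus $Y\le-M+C$ with probability at least $1/4$. For large $M$ this contradicts $\mathbb E|Y|\le C$. ∎

### 3.3 Guarantees on robustness

**Proposition 3.6.** *Let $s,\varepsilon\in(0,1]$ and $T\ge k_1$.*

*(a) If $h_0\in K$ and $\gamma>0$, then $P_T(\varepsilon)\le C_{s,\gamma}\,\varepsilon^se^{T(\Lambda_+(s)+\gamma)}$.*

*(b) Suppose $\Lambda(s)<0$. Then $P_T(\varepsilon)\le C_s\varepsilon^s$ for $h_0\in K$, and $P_T(\varepsilon)\le C_s(\varepsilon^s+e^{-c_sT})$ for all $h_0\in Q$.*

*Proof.* In this proof constants may depend on $s$ and $\gamma$. In (b), set $\gamma=-\Lambda(s)/2$.

Let $\rho_t$ be the largest displacement of $h_t$ caused by an attack with $\max_i|\eta_i|\le\varepsilon$. It is measurable with respect to $\mathcal F_t=\sigma(X_1,\dots,X_t)$. If $M$ is the unattacked Jacobian of the next $m$ steps, Taylor's formula gives

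$$\rho_{t+m}\le\|M\|\rho_t+C_m(\rho_t^2+\varepsilon).$$

Choose $m$, and then $r\in(0,1]$, so that

$$\kappa:=S_m(s)+(C_mr)^s\le e^{m(\Lambda(s)+\gamma)}.$$

Put $\psi_t=\min(\rho_t,r)^s$. If $h_t\in K$ and $\rho_t\le r$, subadditivity of $x\mapsto x^s$ gives

$$\mathbb E[\psi_{t+m}\mid\mathcal F_t]\le\kappa\psi_t+C\varepsilon^s .$$

Suppose instead that $\rho_t>r$. With probability at least $c$, the last input of the block saturates the network so strongly that $\rho_{t+m}\le r/2$. Therefore

$$\mathbb E[\psi_{t+m}\mid\mathcal F_t]\le\big(1-c(1-2^{-s})\big)\psi_t .$$

Let $h_0\in K$ and iterate from $\psi_0=0$. At multiples $t$ of $m$ we obtain $\mathbb E\psi_t\le C\varepsilon^se^{t(\Lambda_+(s)+\gamma)}$ in case (a). In case (b) both factors are below one, so $\mathbb E\psi_t\le C\varepsilon^s$.

For general $h_0$, Lemma 3.2(a) and the invariance of $K$ give $\mathbb P\{h_t\notin K\}\le Ce^{-ct}$. Starting the iteration halfway gives $\mathbb E\psi_t\le C(\varepsilon^s+e^{-ct})$ in case (b).

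Finally, let $t$ be the largest multiple of $m$ not exceeding $T-k_1$. An attack moves $h_T$ by at most $C(\rho_t+\varepsilon)$. It can succeed only if $h_T$ is that close to a score hyperplane. Conditioning on $\mathcal F_{T-k_1}$ and applying Lemma 3.3,

$$\mathbb P\{\delta_T<\varepsilon\}\le C\,\mathbb E\min(1,\rho_t+\varepsilon)\le C(\mathbb E\psi_t+\varepsilon^s).\qquad∎$$

### 3.4 The tube formula

Put $T_0=\max(k_1,2k+1)$.

**Theorem 3.7.** *Consider a recurrent classifier with generic weights, as in Section 2.*

*(i) If $h_0\in K$, then*

$$\lim_{\varepsilon\to0}\ \sup_{T\ge T_0}\left|\frac{\log P_T(\varepsilon)}{\log\varepsilon}-\beta\Big(\frac{T}{\log(1/\varepsilon)}\Big)\right|=0 .$$

*(ii) For every $h_0\in Q$, we have $P_T(\varepsilon)=\varepsilon^{\beta+o(1)}$ as $\varepsilon\to0$ and $T/\log(1/\varepsilon)\to\infty$.*

*In both cases the lower bound is attained by adding $\varepsilon e/2$ to a single input, at a time that does not depend on the noise.*

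*Proof.* Put $L=\log(1/\varepsilon)$. Fix $\tau_0$ so large that $\beta(\tau_0)$ is as close to $\beta$ as desired.

*Upper bound.* For $T\le\tau_0L$, apply Proposition 3.6(a) with small $\gamma$ and with $s$ in a fine finite subset of $(0,1]$. For $T>\tau_0L$, and for (ii), apply Proposition 3.6(b) with $s$ just below $\beta$. Lemma 3.5 permits this when $\beta>0$. When $\beta=0$, use $P_T\le1$.

*Lower bound.* Let $h_0\in Q$ be arbitrary, and put $T'=\min(T,\tau_0L)$. We prove that, for every $m\ge2$ and all sufficiently small $\varepsilon$,

$$\log P_T(\varepsilon)\ge-L\beta(T'/L)-C\tau_0L\frac{\log m}{m}-C_m .\tag{3.3}$$

This suffices, on letting $\varepsilon\to0$, then $m\to\infty$, and then $\tau_0\to\infty$.

Let $\xi_t$ be the difference between the attacked and unattacked states. Immediately after the attack, $c\varepsilon\le|\xi_t|\le C\varepsilon$ with probability at least $1/2$. We amplify this difference in blocks.

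For integers $a\ge0$, put

$$w(a)=\log\sup_q\mathbb P^q_\nu\{e^a\le\|A_m\|<e^{a+1}\}.$$

Keep only those $a$ for which $w(a)$ is finite. They satisfy $a\le Cm$. Lemma 3.4 gives $ce^{m\Lambda(s)}\le1+\sum_ae^{s(a+1)+w(a)}$, and hence

$$\max\big\{0,\ \max_a(sa+w(a))\big\}\ge m\Lambda_+(s)-C\log m\qquad(0\le s\le1).\tag{3.4}$$

A *block of type $a$* consists of $k$ arbitrary clean inputs followed by a clean word attaining at least half the supremum in $w(a)$.

By (3.2) and Taylor's formula, there are $r_m>0$ and a constant $C_0$, independent of $m$, with the following property. Given the past, if $0<|\xi_t|\le r_m$, then with probability at least $e^{w(a)-C_0}$ a block of type $a$ multiplies $|\xi_t|$ by a factor in $[e^{a-C_0},e^{a+C_0}]$. We also take $r_m$ small enough for Lemma 3.2(b).

There is room for $n=\lfloor(T'-k-1)/(k+m)\rfloor$ blocks, and $n\le\tau_0L/m$. Consider

$$-sL+n\sum_a\mu_a(sa+w(a)),\qquad s\in[0,1],\quad\mu_a\ge0,\quad\sum_a\mu_a\le1 .$$

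This is affine in each of $s$ and $\mu$. By the minimax theorem and (3.4), some $\mu$ satisfies

$$n\sum_a\mu_aw(a)+\min\Big\{0,\ n\sum_a\mu_aa-L\Big\}\ge\min_{0\le s\le1}\big(-sL+nm\Lambda_+(s)\big)-Cn\log m .\tag{3.5}$$

Take $\lfloor n\mu_a\rfloor$ blocks of type $a$. Discard blocks one at a time until the sum of $a+C_0$ over the remaining blocks is at most $L-C'_m$. Choose $C'_m$ large enough that $|\xi|\le r_m$ at all block endpoints whenever the initial step and the blocks succeed.

Let $\bar a$ and $\bar w$ be the sums of $a$ and $w(a)$ over the remaining blocks. Since $w(a)\le0$ and $0\le a\le Cm$,

$$\bar w\ge n\sum_a\mu_aw(a),\qquad\bar a\ge\min\Big\{L,\ n\sum_a\mu_aa\Big\}-C_0n-C_m .$$

Place these blocks consecutively, ending at time $T-k$, and attack the input just before them. With probability at least $\frac12e^{\bar w-C_0n}$,

$$c\,\varepsilon e^{\bar a-C_0n}\le|\xi_{T-k}|\le r_m .$$

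Apply Lemma 3.2(b) to the last $k$ steps. The label changes with probability at least $c\exp(\bar w+\bar a-L-2C_0n)$. Together with (3.5) and $nm=T'-O(n+m)$, this gives (3.3). ∎

**Corollary 3.8.** *For $h_0\in K$ the following are equivalent.*

1. *There are $C,s>0$ such that $P_T(\varepsilon)\le C\varepsilon^s$ for all $T\ge T_0$ and $\varepsilon>0$.*
2. *$\lambda<0$.*
3. *$S_m(s)<1$ for some $m$ and some $s\in(0,1]$.*

*When they hold, the supremum of the admissible exponents in the first statement is $\beta$.*

*Proof.* Combine Theorem 3.7, Proposition 3.6(b) and Lemma 3.5 with $\Lambda(s)=\inf_m\frac1m\log S_m(s)$. ∎

Thus a single inequality on a finite window certifies robustness at all lengths, and every network robust in this sense has such a certificate. Contractivity is sufficient. So is $S_m(2)<1$, which concerns the squared norm used in Jacobian regularization [20]. Section 4 shows that neither is necessary.

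### 3.5 Chaotic networks and the area of the boundary

**Theorem 3.9.** *Suppose $\lambda>0$. For $0<a<\lambda$ and every $h_0\in Q$,*

$$\liminf_{T\to\infty}P_T(e^{-aT})>0 .$$

*For $a>\lambda$ and $h_0\in K$, the same probability tends to zero exponentially.*

*Proof.* The second claim follows from Proposition 3.6(a), with $s$ so small that $\Lambda(s)<sa$.

For the first, regard $(h_t,[A_tv])$ as a Markov chain, where brackets denote the line spanned. By Lemma 3.2(a), two such chains with the same clean word approach each other exponentially in total variation. The conditional mean of each increment of $\log|A_tv|$ is bounded, by (2.1). Hence $\mathbb E\log|A_mv|$ varies by at most $C$ over all $h_0\in Q$ and unit $v$.

The spherical average of $\log|Mv|$ is at least $\log\|M\|-C$. Since $\ell_m\ge\lambda m$, some clean word $q$ of length $m$ therefore satisfies

$$\mathbb E\log|A_mv|\ge\lambda m-C\qquad\text{for all }h_0\text{ and unit }v .$$

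Fix $m$ with $\lambda m-C\ge am+2$. Over a block with clean word $q$, put $Y=|\xi_{t+m}|/|\xi_t|$. By (2.1), all positive and negative conditional moments of $Y$ are uniformly bounded. Taylor's formula then gives $\mathbb E[\log Y\mid\mathcal F_t]\ge am+1$ whenever $|\xi_t|$ is below a small constant.

In that case $\mathbb E[Y^{-\theta}\mid\mathcal F_t]\le e^{-\theta am}$ for a fixed small $\theta>0$. Using (2.1) for larger $|\xi_t|$, we always have

$$\mathbb E\big[|\xi_{t+m}|^{-\theta}\mid\mathcal F_t\big]\le e^{-\theta am}|\xi_t|^{-\theta}+C_a .$$

Attack one of the first $m$ inputs by $e^{-aT}e/2$, and repeat $q$ until time $T-k$. Iteration gives $\mathbb E|\xi_{T-k}|^{-\theta}\le C_a$. So $|\xi_{T-k}|\ge\rho$ with probability at least $1/2$, for a small $\rho>0$ independent of $T$.

On this event, continuity lets us shrink the attack until $|\xi_{T-k}|=\rho$, without looking at the last $k$ inputs. Lemma 3.2(b) finishes the proof. ∎

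For fixed $T$ and the Euclidean norm, the coefficient of $\varepsilon$ in the tube probability is twice the Gaussian area of the boundary. It is the leading term of Weyl's formula.

**Proposition 3.10.** *Let $h_0\in K$, $T\ge T_0$ and $\Lambda(1)\ne0$. As $\varepsilon\to0$, the lower and upper limits of $P_T(\varepsilon)/\varepsilon$ lie between $ce^{T\Lambda_+(1)}$ and $Ce^{T\Lambda_+(1)}$.*

*Proof.* Taylor's formula gives $\mathbb E\rho_t\le C\varepsilon\sum_{n<t}S_n(1)+C_T\varepsilon^2$ for $t\le T$. Lemmas 3.3 and 3.4 give the upper bound.

For small $\varepsilon$, Lemma 3.2(b) gives $P_T(\varepsilon)\ge c\,\mathbb E|\xi_{T-k}|$ for any single attack $\varepsilon e/2$ made by time $T-k$. If $\Lambda(1)<0$, attack at time $T-k$. If $\Lambda(1)>0$, attack at time $1$, and use (3.2) and Lemma 3.4 with $m=T-2k-1$. ∎

When $0<\beta<1$, a bound containing the term $\varepsilon\times\text{area}$ therefore becomes vacuous after $O(\log(1/\varepsilon))$ steps. The true probability stays below $\varepsilon^{\beta-o(1)}$ at all lengths.

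## 4 Examples

### 4.1 Random perturbations as a defence

Fix the network and $\mathcal P$, and let $\sigma$ vary. The set $K$ does not depend on $\sigma$. Write $U_i$ for the rows of $U$.

**Proposition 4.1.** *The exponent $\beta$ is continuous in $\sigma>0$. If*

$$\sigma>\sqrt{2/\pi}\;\|W\|\sum_i|U_i|^{-1},$$

*then $\beta=1$, and $P_T(\varepsilon)\le C\varepsilon$ for all $h_0\in K$ and $T\ge T_0$.*

*Proof.* Fix $\theta>1$. Hölder's inequality, applied to the ratio of the two Gaussian densities, gives

$$\Lambda_\sigma(s)\le\theta^{-1}\Lambda_{\sigma'}(\theta s)+o(1)\qquad\text{as }\sigma/\sigma'\to1 .$$

Use this in both directions and let $\theta\downarrow1$. It follows that $\Lambda_\sigma(s)$ is continuous in $\sigma$ for each $s$. Since $\Lambda<0$ on $(0,\beta)$ and $\Lambda>0$ on $(\beta,1]$, the exponent $\beta$ is continuous too.

As $\int\operatorname{sech}^2=2$, each diagonal entry of $D_1$ has mean at most $\sqrt{2/\pi}/(\sigma|U_i|)$. The stated condition therefore gives $S_1(1)<1$, and Proposition 3.6(b) applies. ∎

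### 4.2 Every exponent occurs

**Proposition 4.2.** *For every $\beta_0\in(0,1]$ there are a generic network with $d=1$ and $\mathcal P=\{0\}$, and a noise level, for which $\beta=\beta_0$.*

*Proof.* By Proposition 4.1, it suffices to make $\beta$ arbitrarily small at $\sigma=1$.

Fix a large $M$. By universal approximation [21], choose $f(z)=\sum_iy_i\tanh(u_iz+b_i)$ close to $\sin(4Mz)$ in $C^1[-4,4]$. Then $|f|\le2$ on $[-4,4]$. The set $I=\{z\in[-4,4]:|f'(z)|\ge2M\}$ fills at least half of every subinterval of length two.

First take $W=uy^\top$ and $U=u$. The quantity $z_t=y^\top h_t$ satisfies $z_t=f(z_{t-1}+X_t)$. If $|z_{t-1}|\le3$, then $z_{t-1}+X_t\in I$ with probability at least $1/5$. On that event,

$$|z_t|\le2,\qquad|y^\top D_tWv|\ge2M|y^\top v|,\qquad|D_tWv|\le|u|\,|y^\top v| .$$

Now perturb $W$ and $U$ slightly to make them generic. Only bounded inputs are involved. On the same event we still have $|z_t|\le3$, the cone $\{v:|y^\top v|\ge M|v|/|u|\}$ is preserved, and $|y^\top v|$ grows by a factor of at least $M$ on this cone.

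One suitable bounded input takes any state to $\{|y^\top h|\le3\}$, so $K$ meets this set. Consequently

$$\Lambda(s)\ge s\log M-\log5,\qquad\text{and so}\qquad\beta\le\frac{\log5}{\log M}.$$

By Lemma 3.1, $K$ has nonempty interior. Choose a binary readout whose hyperplane passes through it. ∎

## 5 Conclusions

For a generic tanh network, the exponent of the tube probability is determined by $\Lambda$ on $[0,1]$. It does not depend on the attack norm or on the readout, and no curvature information is needed to find it. Sufficiently strong Gaussian noise always gives a linear tube bound at every length $T\ge T_0$. As the noise increases, the exponent changes continuously.

The constants depend on the network and are not explicit. The results concern the stability of the predicted label, and say nothing about the accuracy lost by adding noise. The proof also uses the fact that Gaussian noise occasionally saturates the network and erases the attacker's progress. Bounded noise, and gated networks that cannot be reset in this way, remain open.
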